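# Average preserving extremals on an infinite horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lassalle's average preserving least action principle leads to an Euler–Lagrange condition with a martingale term and a deterministic term. On a bounded time interval it has solutions which do not minimize the action. We ask whether such solutions can last forever. We consider the classical action, with unit dispersion and a smooth superlinear potential $\mathcal V$ whose gradient has polynomial growth.

In dimension one, suppose that $\mathcal V'(x)\to\pm\infty$ as $x\to\pm\infty$. Then every extremal on $\mathbb R_+$ whose position and force are bounded in $L^2$ is, on each interval $[0,T]$, the unique solution of a first moment constrained Schrödinger problem. No convexity is needed. In every dimension $d\ge2$ this fails, for a stationary extremal and a potential equal to $|x|^2/2$ outside a compact set.

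We also locate the threshold for local uniqueness, when the logarithm of the ground state has a bounded Hessian which is uniformly negative outside a ball. Among stationary extremals with the same mean force, and for the uniform distance between drifts, the ground state diffusion is isolated if its first moment Lyapunov exponent is negative. It is a limit of non-optimal extremals if this exponent is positive.

## 1. Introduction

Least action principles for laws of semi-martingales provide first order conditions for the Schrödinger problem and its extensions. The calculus of variations of Lassalle and Cruzeiro [12] was adapted in [11] to variations of zero average, with a view to problems where the first moment of each marginal is prescribed. The present paper concerns the converse direction: when does the resulting condition imply optimality?

Consider laws $\nu$ under which the evaluation process has the form
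$$W_t=W_0+B^\nu_t+\int_0^t v^\nu_s\,ds, \tag{1.1}$$
where $B^\nu$ is an $\mathbb R^d$-valued Brownian motion, together with the classical action
$$\phi_T(\nu)=\mathbb E_\nu\int_0^T\Big(\frac{|v^\nu_t|^2}{2}+\mathcal V(W_t)\Big)dt .$$
The Euler–Lagrange condition of [11, Theorem 5.1] is then
$$v_t^\nu-\int_0^t\nabla\mathcal V(W_s)\,ds=N^\nu_t+A^\nu_t, \tag{1.2}$$
where $N^\nu$ is a martingale and $A^\nu$ is deterministic. We call its solutions extremals. They correspond to the solutions of a forward-backward McKean–Vlasov system [11, Proposition 6.1].

Since $N^\nu$ is free, extremals are abundant. Those of [11] include Brownian motions with a Lévy drift and solutions of path dependent equations. Even the harmonic oscillator has non-optimal extremals with constant marginals on arbitrarily long intervals (Example 6.1), but their energy blows up in finite time. This suggests the following question.

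*Is an extremal which can be continued for all time, with bounded moments, necessarily optimal? In particular, what are the stationary extremals?*

The obvious stationary extremals are the ground state diffusions $\mu_f$ of the operators $-\frac12\Delta+\mathcal V-f\cdot x$, $f\in\mathbb R^d$, for which $A_t=-tf$. Throughout, $\mathcal V$ is smooth and superlinear, and $\nabla\mathcal V$ has polynomial growth. The answer depends on the dimension.

Let $d=1$ and $\mathcal V'(x)\to\pm\infty$ as $x\to\pm\infty$, so that $\mathcal V$ may have any number of wells. Theorem 4.1 shows that an extremal for which $W_t$ and $\mathcal V'(W_t)$ are bounded in $L^2$ is Markovian. For every $T$, it is the unique minimizer of $\phi_T$ given its two end marginals and its average path. The stationary extremals are exactly the $\mu_f$, one for each value of the average (Corollary 4.1).

In general dimension, the relevant quantity is the exponential growth rate $\Lambda_f$ of the expected norm of the tangent flow of $\mu_f$. Assume that the logarithm of the ground state has a bounded Hessian, uniformly negative outside a ball. By Theorem 5.1, $\mu_f$ is isolated among the stationary extremals of mean force $f$ when $\Lambda_f<0$, and non-optimal stationary extremals accumulate at $\mu_f$ when $\Lambda_f>0$. Theorem 6.1 shows that the second case occurs in every dimension $d\ge2$, for a compactly supported perturbation of the harmonic potential. We do not treat the case $\Lambda_f=0$, nor global uniqueness when $d\ge2$ and $\Lambda_f<0$.

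The closest earlier results concern uniqueness for forward-backward systems. On a finite horizon, with regular coefficients and a prescribed terminal condition, non-degenerate systems are uniquely solvable in every dimension without convexity, by Ma, Protter and Yong [14] and Delarue [5]. Here there is no terminal condition. The infinite horizon theorems of Peng and Shi [17], and their McKean–Vlasov versions [4, 8], use monotonicity conditions, which for (1.2) are convexity conditions on $\mathcal V$. The ergodic maximum principle of [15] assumes dissipativity, and convexity for its sufficiency part. Our results show that on the line confinement can replace convexity, whereas in higher dimension it cannot, even with non-degenerate noise and a stationary solution.

Several of our tools are classical. Section 4 uses the decoupling argument of [14], a weighted form of the $L^1$ contraction for scalar conservation laws [9], and the logarithmic transformation [7]. For moment Lyapunov exponents see [2], and see [3] for conditions under which the tangent flow of a gradient diffusion decays. The construction of Section 5 follows the pattern of the self-generating sets of repeated games [1]. Section 6 uses perturbed test functions [16], and exploits the stretching of line elements familiar from Brownian flows [13].

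Section 2 fixes the notation. Section 3 gathers facts on the forward-backward system and on ground states. Section 4 treats dimension one, Section 5 establishes the threshold, and Section 6 contains the examples.

## 2. Notation

Let $(W_t)$ be the evaluation process on $C(\mathbb R_+,\mathbb R^d)$, and let $\theta_s\omega=\omega(s+\cdot)$. For a law $\nu$ on this space, $(\mathcal F^\nu_t)$ is the usual augmentation of the natural filtration. We write $\mathbf M$ for the set of laws satisfying (1.1) with an $(\mathcal F_t^\nu)$-Brownian motion $B^\nu$, and such that
$$\mathbb E_\nu|W_0|^2+\mathbb E_\nu\int_0^T|v_t^\nu|^2dt<\infty\quad\text{for all }T.$$
For a matrix $M$, $M^*$ is its transpose and $\|M\|$ its operator norm. Constants $C$ may change from line to line. Our standing hypothesis is:

**(H)** $\mathcal V\in C^\infty(\mathbb R^d)$, $\mathcal V(x)/|x|\to+\infty$ as $|x|\to\infty$, and $\nabla\mathcal V$ has polynomial growth.

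**Definition 2.1.** Let $\nu\in\mathbf M$.

(i) $\nu$ is an *extremal* if $\mathbb E_\nu\int_0^T|\nabla\mathcal V(W_t)|^2dt<\infty$ for all $T$, and (1.2) holds $\nu\otimes dt$-a.e. for a càdlàg $(\mathcal F_t^\nu)$-martingale $N^\nu$ and a deterministic measurable $A^\nu$.

(ii) An extremal is *bounded* if $\sup_t\mathbb E_\nu[|W_t|^2+|\nabla\mathcal V(W_t)|^2]<\infty$.

(iii) $\nu$ is *stationary* if it is invariant under every $\theta_s$. The *mean force* of a stationary extremal is $\mathbb E_\nu\nabla\mathcal V(W_0)$.

(iv) A *competitor* of $\nu$ on $[0,T]$ is a law $\nu'\in\mathbf M$ with the same marginals at times $0$ and $T$, and with $\mathbb E_{\nu'}W_t=\mathbb E_\nu W_t$ for all $t\le T$. The law $\nu$ is *optimal on $[0,T]$* if $\phi_T(\nu)\le\phi_T(\nu')$ for every competitor $\nu'$.

The minimization in (iv) is the first moment constrained Schrödinger problem. Note that an extremal whose marginals do not depend on time is bounded.

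Suppose that $X=X_0+B+\int_0^\cdot Y_s\,ds$ on some stochastic basis, where $B$ is a Brownian motion, $X_0\in L^2$ and $\mathbb E\int_0^T|Y_t|^2dt<\infty$ for all $T$. By the innovation theorem, the law $\nu$ of $X$ belongs to $\mathbf M$, and
$$v^\nu_t\circ X=\mathbb E[Y_t\mid\mathcal F^X_t], \tag{2.1}$$
where $(\mathcal F^X_t)$ is the augmented filtration of $X$.

## 3. Recall on the forward-backward system and on ground states

### 3.1. The forward-backward system

Given a continuous $F:\mathbb R_+\times\mathbb R^d\to\mathbb R^d$, consider on any stochastic basis the system
$$X_t=X_0+B_t+\int_0^tY_s\,ds,\qquad Y_t-\int_0^tF(s,X_s)\,ds\ \text{ is a càdlàg martingale.} \tag{3.1}$$
A solution is called *bounded* if $\sup_t\mathbb E[|X_t|^2+|Y_t|^2+|F(t,X_t)|^2]<\infty$. The next lemma is a form of [11, Proposition 6.1].

**Lemma 3.1.** (i) *Let $(X,Y)$ be a bounded solution of (3.1) with $F=\nabla\mathcal V-f$, where $f\in\mathbb R^d$. Then the law of $X$ is a bounded extremal. If it is stationary, its mean force is $f$.*

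(ii) *Let $\nu$ be a bounded extremal, and set $m_t=\mathbb E_\nu W_t$ and $f_t=\mathbb E_\nu\nabla\mathcal V(W_t)$. Then $m$ is bounded and locally Hölder, and $f$ is bounded and continuous. Moreover $X=W-m$ and a version of $Y=v^\nu-\dot m$ form a bounded solution of (3.1) with*
$$F(t,x)=\nabla\mathcal V(x+m_t)-f_t. \tag{3.2}$$

**Proof.** (i) Conditioning on $\mathcal F^X_t$ and using (2.1) gives (1.2) with $A_t=-tf$. In the stationary case $\mathbb EY_t=0$ for a.e. $t$, so that $\mathbb EF(X_0)=0$.

(ii) We have $\dot m\in L^2_{loc}$, and $f$ is continuous by uniform integrability. Subtracting from (1.2) its expectation gives (3.1). From (3.1) we get
$$Y_t=\mathbb E\Big[X_{t+1}-X_t-\int_t^{t+1}(t+1-s)F(s,X_s)\,ds\ \Big|\ \mathcal F^\nu_t\Big],$$
which is bounded in $L^2$. ∎

### 3.2. Ground state diffusions

The facts recalled here are classical [18, 19]. For $f\in\mathbb R^d$, the operator $H_f=-\frac12\Delta+\mathcal V-f\cdot x$ is essentially self-adjoint on $C_c^\infty$ and has compact resolvent. Its lowest eigenvalue $\lambda_f$ is simple. The normalized eigenfunction $\psi_f$ is smooth, positive and exponentially decaying. We set
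$$b_f=\nabla\log\psi_f,\qquad U_f=\mathcal V-f\cdot x-\lambda_f .$$

The diffusion $dX=b_f(X)dt+dB$ does not explode. Its law on $[0,t]$, starting from $x$, has density
$$\frac{\psi_f(W_t)}{\psi_f(x)}\exp\Big(-\int_0^tU_f(W_s)\,ds\Big) \tag{3.3}$$
with respect to the Wiener measure. Its unique invariant probability is $\psi_f^2dx$. Its stationary law $\mu_f$ is mixing, and its generator on $L^2(\psi_f^2dx)$ is $-\psi_f^{-1}(H_f-\lambda_f)\psi_f$.

Differentiating the eigenvalue equation gives $(H_f-\lambda_f)\partial_i\psi_f=-(\partial_iU_f)\psi_f\in L^2$. Since $\partial_i\psi_f\in L^2$, it belongs to the domain of $H_f$. By Dynkin's formula, $(W,b_f(W))$ is under $\mu_f$ a bounded solution of (3.1) with $F=\nabla\mathcal V-f$. Thus $\mu_f$ is a stationary extremal of mean force $f$.

By analytic perturbation theory, $f\mapsto\lambda_f$ is real analytic, with gradient $-m(f)$, where $m(f)=\int x\,\psi_f^2dx$. By the Rayleigh–Ritz formula it is concave. Testing with translates of a fixed function gives $\lambda_f/|f|\to-\infty$ as $|f|\to\infty$. It is therefore strictly concave, and
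$$f\mapsto m(f)\ \text{ is a bijection of }\mathbb R^d. \tag{3.4}$$

### 3.3. The logarithmic transformation

We use a truncated form of the usual verification identity, which requires no integrability of $\log u$.

**Lemma 3.2.** *Let $u\in C^{1,2}([0,T]\times\mathbb R^d)$ be positive and bounded, with $\partial_tu+\frac12\Delta u=Uu$. Set $\beta=\nabla\log u$, $u_n=u+1/n$ and $a_n=u/u_n$. Suppose that $dX=Ydt+dB$ and $\mathbb E\int_0^T(|Y_t|^2+|U(t,X_t)|)dt<\infty$. Then, with all functions evaluated at $(t,X_t)$,*
$$\mathbb E\int_0^T\Big(\frac{|Y_t|^2}2+a_nU\Big)dt=\mathbb E\log\frac{u_n(T,X_T)}{u_n(0,X_0)}+\frac12\,\mathbb E\int_0^T|Y_t-a_n\beta|^2dt. \tag{3.5}$$

**Proof.** By Itô's formula, the bounded process $\log u_n(t,X_t)$ has drift $a_nU+\frac12|Y|^2-\frac12|Y-a_n\beta|^2$. Stop when $X$ leaves a ball and take expectations. Then let the radius tend to infinity, using dominated and monotone convergence. ∎

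**Proposition 3.1.** *Let $\nu\in\mathbf M$ be stationary, with a marginal having moments of all orders. If $\nu$ is none of the $\mu_f$, there is $c>0$ such that, for every large $T$, some competitor $\nu'$ satisfies $\phi_T(\nu')\le\phi_T(\nu)-cT$.*

**Proof.** By (3.4), choose $f$ with $m(f)=\mathbb E_\nu W_0$. Set $\ell=\lambda_f+f\cdot m(f)=\phi_1(\mu_f)$. Lemma 3.2 with $u=\psi_f$ and Fatou's lemma give
$$\phi_T(\nu)\ge T\ell+e(T),\qquad e(T)=\frac12\mathbb E_\nu\int_0^T|v_t^\nu-b_f(W_t)|^2dt .$$
By (2.1) applied to $W_{s+\cdot}$ and Jensen's inequality, $e$ is superadditive. It is not identically zero, since $\nu\ne\mu_f$. Hence, for some $c>0$, $e(T)\ge2cT$ for large $T$.

Take independent $Z$, $Z'$ and $\xi$, distributed as $\mu_f$, $\nu$ and the marginal of $\nu$. For $T\ge2$ define
$$X_t=Z_t+(1-t)^+(\xi-Z_0)\quad(t\le T-1),\qquad X_{T-1+s}=Z'_s+(1-s)^+(Z_{T-1}-Z_0')\quad(s\ge0).$$
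The law of $X$ is a competitor. By (2.1) and the moment assumption, its action is at most $(T-2)\ell+C$, with $C$ independent of $T$. ∎

## 4. Bounded extremals in dimension one

In this section $d=1$, and we assume in addition to (H) that
$$\mathcal V'(x)\to\pm\infty\quad\text{as }x\to\pm\infty. \tag{4.1}$$

**Proposition 4.1.** *Let $F$ be given by (3.2), with $m$ bounded and locally Hölder, and $f$ bounded and continuous. There is a solution $\beta\in C^{1,2}(\mathbb R_+\times\mathbb R)$ of*
$$\partial_t\beta+\tfrac12\partial_x^2\beta+\beta\,\partial_x\beta=F, \tag{4.2}$$
*with $\sup_{t,x}\int_0^x\beta(t,y)\,dy<\infty$, such that every bounded solution of (3.1) satisfies $Y_t=\beta(t,X_t)$.*

**Proof.** *Step 1: an almost sure bound.* For $K\ge2$ let $\gamma(x)=Ke^{-x/2}-2$ and $\check\gamma(x)=-\gamma(-x)$, so that $\check\gamma\le\gamma$. With $z=Ke^{-x/2}$ we have
$$\tfrac12\gamma''+\gamma\gamma'=\tfrac98z-\tfrac12z^2\le1.$$
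By (4.1), there is $R$ such that $F\ge2$ for $x\ge R$ and $F\le-2$ for $x\le-R$. Moreover $F$ has polynomial growth, uniformly in $t$. We can therefore fix $K$ so large that, everywhere,
$$\tfrac12\gamma''+\gamma\gamma'\le F-1,\qquad \tfrac12\check\gamma''+\check\gamma\check\gamma'\ge F+1. \tag{4.3}$$

Let $(X,Y)$ be a bounded solution, and set $D=Y-\gamma(X)$. The drift of $D$ is $F-\frac12\gamma''-\gamma\gamma'-\gamma'D$. Since $\gamma'<0$, it is at least $1$ while $D>0$.

Fix $t$, and let $G=\{D_t>0\}$ and $\tau=\inf\{s\ge t:D_s\le0\}$. We have $D\le|Y|+2$, and $\sup_{r\le s}|Y_r|\in L^2$ by Doob's inequality. Localization and Fatou's lemma give, for $s\ge t$,
$$\mathbb E\big[1_G(D_t+s\wedge\tau-t)\big]\le\mathbb E[1_GD_{s\wedge\tau}]\le\mathbb E\big[(|Y_s|+2)1_{G\cap\{\tau>s\}}\big]\le C\,\mathbb P(G\cap\{\tau>s\})^{1/2}.$$
The right side is bounded in $s$, so $\tau<\infty$ a.s. on $G$. The right side therefore tends to $0$ as $s\to\infty$, which forces $\mathbb P(G)=0$. Applying the same argument to $(-X,-Y)$, and using right continuity, we get
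$$\check\gamma(X_t)\le Y_t\le\gamma(X_t)\quad\text{for all }t,\text{ a.s.} \tag{4.4}$$

*Step 2: comparison with Markovian solutions.* Let $\beta_n^+$ and $\beta_n^-$ solve (4.2) on $[0,n]\times[-n,n]$, with respective values $\gamma$ and $\check\gamma$ on $\{t=n\}\cup\{|x|=n\}$. Such solutions exist in the parabolic Sobolev spaces $W^{2,1}_p$, $p<\infty$. Indeed, if the coefficient of $\partial_x\beta$ is frozen, the maximum principle bounds the solution independently of that coefficient. The linear theory [10, Chapter IV] and Schauder's fixed point theorem then apply.

In particular, $\partial_x\beta_n^\pm$ is Hölder continuous up to the boundary. Interior Schauder estimates, applied to $\beta_n^\pm+\int_0^tf_s\,ds$, show that $\beta^\pm_n$ is $C^{1,2}$ on $[0,n)\times(-n,n)$. By (4.3) and the comparison principle,
$$\check\gamma\le\beta_n^-\le\beta_n^+\le\gamma. \tag{4.5}$$

Fix $t<n$ and work on $\{|X_t|<n\}$. Let $\tau$ now be the first time after $t$ at which $|X_s|=n$ or $s=n$. By Itô's formula,
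$$\big(Y_s-\beta_n^+(s,X_s)\big)\exp\int_t^s\partial_x\beta_n^+(r,X_r)\,dr$$
is a local martingale on $[t,\tau]$. It is dominated by an integrable variable, and it is nonpositive at time $\tau$ by (4.4). Hence it is nonpositive at time $t$. The symmetric argument applies to $\beta_n^-$, so that
$$\beta_n^-(t,X_t)\le Y_t\le\beta_n^+(t,X_t)\quad\text{on }\{|X_t|<n\}. \tag{4.6}$$

*Step 3: the two bounds merge.* The functions $q=\beta_n^+-\beta_n^-\ge0$ and $k=\frac12(\beta_n^++\beta_n^-)$ satisfy
$$\partial_tq+\tfrac12\partial_x^2q+\partial_x(kq)=0.$$
By (4.5), we have $\operatorname{sgn}(x)\,k\le\gamma(|x|)$ and $q+|k|\le Ce^{|x|/2}$. Define
$$r(y)=\exp\Big(2\int_0^y(\gamma+1)\Big)=\exp\big(4K(1-e^{-y/2})-2y\big),\qquad g(x)=\int_{|x|}^\infty r(y)\,dy .$$
For $x\ne0$,
$$\tfrac12g''-kg'\le-r(|x|)\le-c_1g,\qquad c_1=2e^{-4K}.$$
Since $g'$ jumps downwards at $0$, this inequality holds on $\mathbb R$ in the sense of measures.

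Take $\zeta\in C_c^\infty(-n,n)$ with values in $[0,1]$, equal to $1$ on $[1-n,n-1]$, whose first two derivatives are bounded independently of $n$. Both $g$ and $g'$ are $O(e^{-2|x|})$. Integration by parts therefore shows that $I(t)=\int\zeta g\,q(t,\cdot)\,dx$ satisfies
$$I'\ge c_1I-Ce^{-n},\qquad I(n)\le C,$$
with $C$ independent of $n$. Thus $I(t)\le Ce^{-c_1(n-t)}+Ce^{-n}$, which tends to $0$ as $n\to\infty$.

By (4.5) and interior estimates, along a subsequence $\beta_n^+$ and $\beta_n^-$ converge locally uniformly to $C^{1,2}$ solutions of (4.2). By the last estimate, the two limits are the same function $\beta$, which does not depend on $(X,Y)$. Now (4.6) gives $Y_t=\beta(t,X_t)$, and (4.5) gives $\int_0^x\beta(t,y)\,dy\le2K$. ∎

**Theorem 4.1.** *Let $d=1$, assume (H) and (4.1), and let $\nu$ be a bounded extremal. Then $\nu$ is Markovian and is optimal on every interval $[0,T]$. Any competitor with the same action coincides with $\nu$ on $[0,T]$.*

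**Proof.** By Lemma 3.1 and Proposition 4.1,
$$v_t^\nu=\dot m_t+\beta(t,W_t-m_t).$$
Since $\beta$ is locally Lipschitz in $x$, the corresponding stochastic differential equation has a unique solution, and $\nu$ is Markovian.

The function $u(t,x)=\exp\int_0^x\beta(t,y)\,dy$ is bounded. Integrating (4.2) in $x$ shows that it satisfies the equation of Lemma 3.2, with
$$U(t,x)=\mathcal V(x+m_t)-f_tx+c(t)$$
for some continuous function $c$.

Let $\nu'$ be a competitor of finite action. Apply (3.5) under $\nu'$ to $X=W-m$ and $Y=v^{\nu'}-\dot m$, which are both centered. As $n\to\infty$, the left side tends to
$$\phi_T(\nu')+\int_0^T\big(c(t)-\tfrac12\dot m_t^2\big)dt.$$
The first term on the right side of (3.5) is the same for $\nu$ and $\nu'$. For $\nu$, the second term equals $\frac12\mathbb E\int_0^T(1-a_n)^2Y_t^2dt$, which tends to $0$. Subtracting the two identities and using Fatou's lemma, we obtain
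$$\phi_T(\nu')-\phi_T(\nu)\ge\frac12\mathbb E_{\nu'}\int_0^T\big|v^{\nu'}_t-\dot m_t-\beta(t,W_t-m_t)\big|^2dt .$$
If the left side vanishes, then $\nu$ and $\nu'$ solve the same equation on $[0,T]$ with the same initial law. ∎

**Corollary 4.1.** *Let $d=1$, and assume (H) and (4.1). The extremals whose marginals do not depend on time are exactly the $\mu_f$, $f\in\mathbb R$. There is one for each value of the average.*

**Proof.** For such an extremal, $m_t$ and $f_t=f$ are constant. Hence $(W,v^\nu)$ is a bounded solution of (3.1) with $F=\mathcal V'-f$. So is $(W,b_f(W))$ under $\mu_f$, and Proposition 4.1 gives $\beta(t,\cdot)=b_f$ for this $F$. Therefore $v^\nu=b_f(W)$. The marginal of $\nu$ is then invariant for this diffusion, so $\nu=\mu_f$. The last assertion is (3.4). ∎

## 5. Stationary extremals near a ground state

Let $d\ge1$. We fix $f\in\mathbb R^d$ and write $\psi,b,\mu$ for $\psi_f,b_f,\mu_f$. Let $P_x$ be the law of the diffusion with drift $b$ started at $x$, with expectation $\mathbb E_x$ and semigroup $\mathsf P_t$. We set $\Gamma=\nabla^2\log\psi$ and assume:

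**(C)** There are $c_0,\kappa>0$ and a closed ball $\mathcal B$ centered at $0$ such that $\|\Gamma\|\le c_0$ everywhere and $\Gamma\le-\kappa I$ outside $\mathcal B$.

The tangent flow along a path is defined by $\partial_tJ_{s,t}=\Gamma(W_t)J_{s,t}$ and $J_{s,s}=I$. We write $J_t=J_{0,t}$. By submultiplicativity, the *first moment Lyapunov exponent*
$$\Lambda_f=\lim_{t\to\infty}\frac1t\log\sup_x\mathbb E_x\|J_t\|$$
exists.

**Lemma 5.1.** *Let $dX=(b(X)+w)dt+dB$, with $X_0\in L^2$ and $w$ bounded, càdlàg and adapted. Then $(X,b(X)+w)$ solves (3.1) with $F=\nabla\mathcal V-f$ if and only if $J_t^*w_t$ is a martingale, where $J$ is computed along $X$.*

**Proof.** We have $\frac12\Delta b+\Gamma b=\nabla\mathcal V-f$. Itô's formula therefore gives
$$b(X_t)+w_t-\int_0^tF(X_s)\,ds=b(X_0)+\int_0^t\Gamma(X_s)\,dB_s+\Big(w_t+\int_0^t\Gamma(X_s)w_s\,ds\Big).$$
The stochastic integral is a martingale. Moreover $d(J^*w)=J^*(dw+\Gamma w\,dt)$, and $w$, $J$, $J^{-1}$ are bounded on bounded intervals. ∎

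A bounded deviation from the drift $b$ must thus satisfy $w_s=\mathbb E[J_{s,t}^*w_t\mid\mathcal F_s]$. When $\Lambda_f>0$, we shall sustain such a deviation by aligning $w_t$ with a direction that the flow has stretched. The next two lemmas show that all directions are stretched on average.

**Lemma 5.2.** *Assume $\Lambda_f>0$. For all $x,y\in\mathbb R^d$ and all unit vectors $e,n$, there is a continuous path from $x$ to $y$ on $[0,1]$ along which $\langle n,J_1e\rangle\ne0$.*

**Proof.** We first show that the matrices $\Gamma(z)$, $z\in\mathbb R^d$, have no nontrivial common invariant subspace. Otherwise its orthogonal complement would also be invariant, and $\log\psi=S_1(x')+S_2(x'')$ in the corresponding coordinates. Letting $x''\to\infty$ in (C) gives $\nabla^2S_1\le-\kappa I$ everywhere, and likewise for $S_2$. Then $\Lambda_f\le-\kappa$, a contradiction. Consequently, a symmetric matrix which commutes with every $\Gamma(z)$ is scalar.

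Suppose that the conclusion fails. Approximating step paths almost everywhere by continuous paths from $x$ to $y$, we get
$$\big\langle n,\exp(t_k\Gamma(z_k))\cdots\exp(t_1\Gamma(z_1))\,e\big\rangle=0$$
for all $z_i$ and all $t_i>0$ with sum $1$. By analyticity, this extends to all real $t_i$ with sum $1$.

Let $\mathcal G$ be the group of such products with $\sum t_i=0$, and let $\Gamma_0=\Gamma(0)$. This group is stable under transposition and under conjugation by $\exp(t\Gamma_0)$. Its commutant $\mathcal C$ is therefore an algebra, stable under transposition and under $Z\mapsto[\Gamma_0,Z]$. The span of $\mathcal Ge$ is orthogonal to $\exp(\Gamma_0)n$. Hence the orthogonal projection $\Pi$ onto this span is a non-scalar element of $\mathcal C$.

Since $\exp(t\Gamma(z))\exp(-t\Gamma_0)\in\mathcal G$, a symmetric element of $\mathcal C$ which commutes with $\Gamma_0$ commutes with every $\Gamma(z)$, and so is scalar.

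Let $\pi$ be the orthogonal projection of the space of matrices onto $\mathcal C$, for the trace inner product. It commutes with transposition, and with left and right multiplication by elements of $\mathcal C$. So $Z_0=\pi(\Gamma_0)$ is symmetric, and
$$[Z_0,Z]=\pi([\Gamma_0,Z])=[\Gamma_0,Z]\qquad\text{for all }Z\in\mathcal C.$$
Taking $Z=Z_0$ shows that $Z_0$ commutes with $\Gamma_0$, hence is scalar. Taking then $Z=\Pi$ shows that $\Pi$ is scalar, a contradiction. ∎

**Lemma 5.3.** *If $\Lambda_f>0$, there is $T\ge1$ such that*
$$\mathbb E_x\big[1_{\mathcal B}(W_T)\,|J_Te|\big]\ge4\qquad\text{for all }x\in2\mathcal B\text{ and }|e|=1. \tag{5.1}$$

**Proof.** Let $u_t(y)=\mathbb E_y[1_{\mathcal B}(W_t)\|J_t\|]$. We have $\Gamma\le c_01_{\mathcal B}I$. Differentiating $|J_se|$ in $s$, and $|J^*_{r,s}e|$ in $r$, gives
$$\|J_t\|\le1+c_0\int_0^t1_{\mathcal B}(W_s)\|J_s\|\,ds,\qquad\|J_s\|\le1+c_0\int_0^s1_{\mathcal B}(W_r)\|J_{r,s}\|\,dr .$$
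By the Markov property,
$$\mathbb E_x\|J_t\|\le1+c_0t+c_0^2t^2\sup_{s\le t}\sup_{\mathcal B}u_s .$$
As $\Lambda_f>0$, it follows that $\sup_{\mathcal B}u_t$ is unbounded in $t$. For $y,z\in\mathcal B$ and $t\ge1$, the parabolic Harnack inequality gives
$$u_t(z)\le e^{c_0}\mathsf P_1u_{t-1}(z)\le C\,\mathsf P_2u_{t-1}(y)\le Ce^{2c_0}u_{t+1}(y).$$
Thus $\inf_{\mathcal B}u_t$ is also unbounded in $t$.

The function $h\mapsto p_t(y,h)=\mathbb E_y[1_{\mathcal B}(W_t)|J_th|]$ is a norm, and it is at least $u_t(y)/d$ on one of the basis vectors. By the Hahn–Banach theorem, there is a unit vector $n$, depending on $(t,y)$, such that $p_t(y,h)\ge d^{-1}u_t(y)|\langle n,h\rangle|$ for all $h$. Hence
$$p_{t+1}(x,e)=\mathbb E_x\,p_t(W_1,J_1e)\ge\frac1d\Big(\inf_{\mathcal B}u_t\Big)\int_{\mathcal B}\min_{|n|=1}\Theta(x,y,e,n)\,dy,$$
where, by (3.3),
$$\Theta(x,y,e,n)=\frac{\psi(y)}{\psi(x)}\,\frac{\exp(-|x-y|^2/2)}{(2\pi)^{d/2}}\ \mathbb E_{x\to y}\Big[\exp\Big(-\int_0^1U_f(W_s)\,ds\Big)\,|\langle n,J_1e\rangle|\Big].$$
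Here $\mathbb E_{x\to y}$ refers to the Brownian bridge.

The function $\Theta$ is continuous, by bounded convergence. It is positive by Lemma 5.2, since the bridge has full support among the paths from $x$ to $y$. It therefore has a positive lower bound for $x\in2\mathcal B$, $y\in\mathcal B$ and $|e|=|n|=1$. It remains to choose $t$ with $\inf_{\mathcal B}u_t$ large, and to set $T=t+1$. ∎

We shall use the following consequence of Girsanov's theorem and Pinsker's inequality.

**(P)** Consider two laws on a time interval of length at most $T$, with the same past and with drifts $b(W)+w$ and $b(W)+w'$, where $w,w'$ are bounded. Their relative entropy is at most $\frac T2\|w-w'\|_\infty^2$. Hence the expectations of a vector-valued functional bounded by $1$ differ by at most $\sqrt T\,\|w-w'\|_\infty$.

**Lemma 5.4.** *Let $T\ge1$, $L=e^{c_0T}$ and $0<\varepsilon\le(2L^2\sqrt T)^{-1}$. Let $\xi$ be an $\mathbb R^d$-valued Borel function of $(W_t)_{t\le T}$ with $|\xi|\le1$. There exist a progressive process $w$ with $|w|\le\varepsilon L$, a Borel function $\zeta$ with $|\zeta|\le L$, and a Borel family $(Q_x)$ of laws of paths on $[0,T]$, such that for Lebesgue-a.e. $x$:*

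(i) *$Q_x$ is equivalent to $P_x$ on $[0,T]$, and $W$ has drift $b(W)+w$ under $Q_x$;*

(ii) *$J^*w$ is a continuous $Q_x$-martingale, $w_0=\varepsilon\zeta(x)$ and $w_T=\varepsilon\xi$;*

(iii) *$|\zeta(x)-\mathbb E_x[J_T^*\xi]|\le1$.*

**Proof.** For a progressive $w$ with $|w|\le\varepsilon L$, let $Q^w$ be the Girsanov transform of $\mu$ which adds the drift $w$ on $[0,T]$. Set
$$\Phi(w)_t=\varepsilon\,\mathbb E_{Q^w}[J_{t,T}^*\xi\mid\mathcal F^\mu_t].$$
Then $|\Phi(w)|\le\varepsilon L$. By (P), $\Phi$ is Lipschitz in $L^\infty(\mu\otimes dt)$ with constant $\varepsilon L\sqrt T\le\frac12$. Its fixed point satisfies
$$J_t^*w_t=\varepsilon\,\mathbb E_{Q^w}[J_T^*\xi\mid\mathcal F^\mu_t].$$
The filtration is generated by $W_0$ and a Brownian motion. So this martingale has a continuous version, and $w_0=\varepsilon\zeta(W_0)$ for a Borel function $\zeta$. Let $Q_x$ be $Q^w$ conditioned on $W_0=x$. Then (i) and (ii) hold for a.e. $x$. By (P), the difference in (iii) is at most $L\sqrt T\cdot\varepsilon L\le1$. ∎

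Let $\mathcal E_f$ be the set of stationary extremals of mean force $f$. For $\nu\in\mathcal E_f$ put
$$\delta(\nu)=\|v^\nu-b(W)\|_{L^\infty(\nu\otimes dt)} .$$
This quantity vanishes exactly when $\nu=\mu_f$.

**Theorem 5.1.** *Assume (H) and (C).*

(i) *If $\Lambda_f<0$, there is $\delta_0>0$ such that $\mu_f$ is the only $\nu\in\mathcal E_f$ with $\delta(\nu)\le\delta_0$.*

(ii) *If $\Lambda_f>0$, then for every $\delta_0>0$ there is $\nu\in\mathcal E_f$ with $0<\delta(\nu)\le\delta_0$ which is not optimal on long intervals. More precisely, there is $c>0$ such that, for all large $T$, $\phi_T(\nu)$ exceeds the action of some competitor by at least $cT$.*

**Proof.** (i) Choose $T$ with $a=\sup_x\mathbb E_x\|J_T\|<1$. Let $\nu\in\mathcal E_f$ with $\delta=\delta(\nu)<\infty$, and let $w=v^\nu-b(W)$. By Lemmas 3.1 and 5.1,
$$w_t=\mathbb E_\nu[J^*_{t,t+T}w_{t+T}\mid\mathcal F_t^\nu].$$
By (P), this gives $\delta\le\delta\,(a+e^{c_0T}\sqrt T\,\delta)$. For small $\delta$, it forces $\delta=0$.

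(ii) Take $T$ from Lemma 5.3. Take $L$ and $\varepsilon$ as in Lemma 5.4, with $\varepsilon L\le\delta_0$.

*Step 1: a finite family of blocks.* Let $e_1,\dots,e_k$ be a $1/L$-net of the unit sphere, and let $\mathcal O=2\mathcal B\setminus\mathcal B$. Apply Lemma 5.4 to
$$\xi_i=1_{\mathcal B}(W_T)\frac{J_Te_i}{|J_Te_i|}+\frac1L1_{\mathcal O}(W_T)\,e_1,\qquad 1\le i\le k.$$
The second term will serve in Step 4 to distinguish our law from $\mu$. We obtain $w^i$, $\zeta_i$ and $Q_x^i$, with a common exceptional Borel null set $\mathcal N$.

Let $x\in2\mathcal B\setminus\mathcal N$. By (5.1) and Lemma 5.4(iii), $\langle\zeta_i(x),e_i\rangle\ge4-1-1=2$. Since $|\zeta_i|\le L$, it follows that $\max_i\langle\zeta_i(x),n\rangle\ge1$ for every unit vector $n$. The convex hull of the $\zeta_i(x)$ therefore contains the closed unit ball. By measurable selection, there are Borel probability weights $p_i(x,z)$ such that
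$$\sum_ip_i(x,z)\,\zeta_i(x)=z\qquad(x\in2\mathcal B\setminus\mathcal N,\ |z|\le1). \tag{5.2}$$

*Step 2: concatenation.* We construct a path $X$ together with a Markov chain $(X_{jT},z_j)_{j\ge0}$ on the state space
$$\{(x,z):x\notin\mathcal N,\ |z|\le1_{2\mathcal B}(x)\}.$$
Suppose that the state at time $jT$ is $(x,z)$.

- If $x\in2\mathcal B$, draw an index $i$ with probability $p_i(x,z)$. Run the next block of length $T$ under $Q_x^i$. Set $w=w^i$ and $z_{j+1}=\xi_i$, both evaluated on that block.
- If $x\notin2\mathcal B$, run the next block under $P_x$. Set $w=0$ and $z_{j+1}=0$.

The new state belongs a.s. to the state space, because the endpoint of a block has a density and $\xi_i$ vanishes when this endpoint is outside $2\mathcal B$.

We use the filtration generated by the initial state, the path, and the indices already drawn. In it, $dX=(b(X)+w)dt+dB$, where $w$ is càdlàg and $|w|\le\varepsilon L\le1$. The process $J^*w$ is a martingale within each block. At a junction we have $w_{jT-}=\varepsilon z_j$. The conditional mean of $w_{jT}$ given the strict past is also $\varepsilon z_j$: this follows from (5.2) if $X_{jT}\in2\mathcal B$, and both vanish otherwise. Thus $J^*w$ is a martingale on $\mathbb R_+$.

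*Step 3: stationarity.* We use Harris' theorem in the following form [6]. Suppose that a Markov kernel $\mathsf K$ satisfies $\mathsf Kg\le\rho g+C$ for some finite function $g\ge0$ and some $\rho<1$. Suppose also that on each sublevel set of $g$ its transition probabilities dominate a common nonzero measure. Then $\mathsf K$ has a unique invariant probability, and $g$ is integrable for it.

By (C), $\langle b(x),x\rangle\le C-\frac\kappa2|x|^2$. For each integer $p\ge1$, Itô's formula then gives
$$\mathbb E|X_t|^{2p}\le e^{-c_pt}|x|^{2p}+C_p$$
from any state $(x,z)$, with $c_p>0$.

Fix a closed ball $\mathcal B'$ disjoint from $2\mathcal B$. By Girsanov's theorem and the Cauchy–Schwarz inequality, the probability that $X_T\in\mathcal B'$ is at least $e^{-T}P_x(W_T\in\mathcal B')^2$. This is bounded away from $0$ for bounded $x$. On that event the following state is $(X_{2T},0)$, and the conditional density of $X_{2T}$ is bounded away from $0$ on $\mathcal B$.

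Harris' theorem thus applies to the two-step kernel, with $g=|x|^{2p}$. Its invariant probability has moments of all orders. By uniqueness, it is invariant for the one-step kernel as well.

Start the chain from this probability. The law $\eta$ of $X$ is then $\theta_T$-invariant, and $(X,b(X)+w)$ is a bounded solution of (3.1), by Lemma 5.1. It remains one after a time shift by an independent uniform variable on $[0,T]$, which we include in the initial σ-field. By Lemma 3.1 and (2.1), the stationary law
$$\nu=\frac1T\int_0^T(\theta_s)_\star\eta\,ds$$
belongs to $\mathcal E_f$, and $\delta(\nu)\le\varepsilon L\le\delta_0$.

*Step 4: $\nu\ne\mu$.* The process $w$ depends on the auxiliary indices, so we must check that it affects the law of $X$. Since $X_0$ has the law of $X_T$, it has a positive density. So the event $G=\{X_0\in2\mathcal B,\ X_T\in\mathcal O\}$ has positive probability. On $G$ we have $z_1=e_1/L$, and hence $\mathbb E[1_Gw_T]\ne0$. By right continuity, for small $h>0$,
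$$\mathbb E\Big[1_G\Big(X_{T+h}-X_T-\int_T^{T+h}b(X_s)\,ds\Big)\Big]=\mathbb E\Big[1_G\int_T^{T+h}w_s\,ds\Big]\ne0 .$$
The left side depends only on the law of $X$, and it vanishes for $\mu$. Hence $\eta\ne\mu$.

Suppose that $\nu=\mu$. Being mixing, $\mu$ is ergodic for $\theta_T$. Apply Birkhoff's theorem to a countable determining family of bounded functions. Their ergodic averages converge to their $\mu$-means $\mu$-a.s., hence also $(\theta_s)_\star\eta$-a.s. for a.e. $s$. As $(\theta_s)_\star\eta$ is $\theta_T$-invariant, it equals $\mu$ for such $s$. Applying $\theta_{T-s}$ gives $\eta=\mu$, a contradiction.

Finally, $\nu\neq\mu_{f'}$ for $f'\ne f$, because the mean forces differ. Proposition 3.1 gives the last assertion. ∎

## 6. Perturbations of the harmonic oscillator

**Proposition 6.1.** *For every $d\ge2$ there is a smooth $\mathcal V$, equal to $|x|^2/2$ outside a compact set, such that (C) holds for $f=0$ and $\Lambda_0\ge\frac14$.*

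**Proof.** Let $(\mathbf e_i)$ be the canonical basis, and set
$$\mathcal K=\{\sqrt2\,\mathbf e_i:1\le i\le d\}\cup\{\mathbf e_i+\mathbf e_j:i<j\},\qquad\sigma(y)=\sum_{k\in\mathcal K}\cos(k\cdot y),\qquad\Sigma=\nabla^2\sigma .$$
Since $|k|^2=2$ on $\mathcal K$, we have $\frac12\Delta\sigma=-\sigma$. For $|h|=1$ put
$$q(h)=\frac12\sum_{k\in\mathcal K}(k\cdot h)^2\big(2-(k\cdot h)^2\big)\ge0 .$$
If $q(h)=0$, then $h$ is parallel or orthogonal to each $k\in\mathcal K$. The first family of vectors forces $h=\pm\mathbf e_i$ for some $i$, and the second family excludes this because $d\ge2$. Hence $q_0=\min q>0$.

Choose $\chi\in C_c^\infty(\mathbb R^d)$ with $q_0\chi^2\ge d+2$ on $\{|x|^2\le2d+3\}$. For large $N$ define
$$S(x)=-\frac{|x|^2}2+\frac1N\chi(x)\sigma(Nx),\qquad\mathcal V=\frac12\big(|\nabla S|^2+\Delta S+d\big).$$
Outside the support of $\chi$ we have $\mathcal V=|x|^2/2$. The function $\exp S$ is a positive square integrable eigenfunction of $H_0$, so it is a multiple of $\psi_0$. In particular (C) holds.

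Under $P_x$, the process $(W_t,J_th)$ has generator
$$\mathcal L=\tfrac12\Delta_x+\nabla S\cdot\nabla_x+(\nabla^2S\,h)\cdot\nabla_h .$$
We construct a function $G$ with $\mathcal LG\ge\frac14G$, of the form
$$G(x,h)=G_0(x,h)+N^{-1}G_1(x,Nx,h)+N^{-2}G_2(x,Nx,h),$$
where
$$g(x)=\frac1{1+|x|^2},\qquad G_0=g(x)|h|,\qquad G_1(x,y,h)=\chi(x)g(x)\frac{\langle\Sigma(y)h,h\rangle}{|h|}.$$

With $y=Nx$ and $M=\nabla\chi\otimes\nabla\sigma+\nabla\sigma\otimes\nabla\chi$, we have
$$\nabla S=-x+\chi\nabla\sigma+O(N^{-1}),\qquad\nabla^2S=N\chi\Sigma-I+M+O(N^{-1}),$$
and the errors are supported in $\operatorname{supp}\chi$. The coefficient of $N$ in $\mathcal LG$ is $\frac12\Delta_yG_1+\chi\,\Sigma h\cdot\nabla_hG_0$, which vanishes. The term of order one is $\frac12\Delta_yG_2+R$, where
$$\begin{aligned}R={}&\tfrac12\Delta_xG_0+\nabla_x\!\cdot\!\nabla_yG_1+(-x+\chi\nabla\sigma)\cdot(\nabla_xG_0+\nabla_yG_1)\\&+(Mh-h)\cdot\nabla_hG_0+\chi\,\Sigma h\cdot\nabla_hG_1 .\end{aligned}$$

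This is a trigonometric polynomial in $y$. We denote constant terms by a bar. The terms linear in $\sigma$ do not contribute to $\overline R$. For $|h|=1$, the quadratic terms are
$$\chi^2g\,\Big(\nabla\sigma\cdot\nabla_y\langle\Sigma h,h\rangle+2|\Sigma h|^2-\langle\Sigma h,h\rangle^2\Big).$$
Moreover
$$\overline{|\Sigma h|^2}=-\overline{\nabla\sigma\cdot\nabla_y\langle\Sigma h,h\rangle}=\sum_k(k\cdot h)^2,\qquad\overline{\langle\Sigma h,h\rangle^2}=\frac12\sum_k(k\cdot h)^4 .$$
Therefore, for $|h|=1$,
$$\overline R=\tfrac12\Delta g-x\cdot\nabla g-g+\chi^2g\,q(h)\ \ge\ g\,\big(1-(d+2)g+q_0\chi^2\big)\ \ge\ \tfrac12g,$$
where the last inequality follows from the choice of $\chi$.

Take $G_2=-2\Delta_y^{-1}(R-\overline R)$. This is a trigonometric polynomial in $y$. Its coefficients are smooth for $h\ne0$, homogeneous of degree one in $h$, and supported in $\operatorname{supp}\chi$. Since $g$ is bounded away from $0$ on this compact set, we obtain, uniformly in $x$ and $h\neq0$,
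$$G=(1+O(N^{-1}))\,G_0,\qquad\mathcal LG\ge\big(\tfrac12-O(N^{-1})\big)G_0 .$$

Fix $N$ so large that $0<G\le2|h|$ and $\mathcal LG\ge\frac14G$. Then $e^{-t/4}G(W_t,J_th)$ is a local submartingale which is bounded on bounded intervals, hence a submartingale. It follows that $2\,\mathbb E_x|J_th|\ge e^{t/4}G(x,h)$, and so $\Lambda_0\ge\frac14$. ∎

The potential just constructed satisfies (H). Combining Proposition 6.1 with Theorem 5.1(ii), we find that Theorem 4.1 and Corollary 4.1 extend to no higher dimension.

**Theorem 6.1.** *For every $d\ge2$ there is a smooth potential, equal to $|x|^2/2$ outside a compact set, which has infinitely many stationary extremals that are not ground state diffusions. They can be chosen with mean force $0$ and with a drift arbitrarily close to $b_0(W)$ in the uniform norm, and such that each of them fails to be optimal on $[0,T]$ for all large $T$.*

**Remark.** As $N\to\infty$, the ratio of $\psi_0^2$ to the Gaussian density $\pi^{-d/2}\exp(-|x|^2)$ tends uniformly to $1$. Closeness of the ground state to a Gaussian in this sense therefore does not ensure uniqueness. The dimension enters the proof only through $q$, which vanishes identically when $d=1$.

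Our last example shows that no finite horizon is long enough for Theorem 4.1, even for a convex potential.

**Example 6.1.** Let $d=1$ and $\mathcal V(x)=x^2/2$. Fix $s>0$ with $s\ne\frac12$, and put $c=s-\frac12$. The solution of
$$\dot r=2r+r^2,\qquad r(0)=c^2/s,$$
is strictly increasing and blows up at the time
$$T_s=\log\left|\frac{2s+1}{2s-1}\right|.$$
Let $X_0$ be a centered Gaussian variable of variance $s$, independent of $B$, and let $w_0=cX_0/s$. On $[0,T_s)$ solve
$$dX=(w-X)\,dt+dB,\qquad dw=w\,dt-r\,dB .$$
Eliminating $dB$ shows that $w$ is adapted to $X$. With $Y=w-X$, the process $Y_t-\int_0^tX_u\,du$ is a martingale, so (1.2) holds on $[0,T_s)$.

Itô's formula gives successively $\mathbb Ew_t^2=r(t)$, $\mathbb E[X_tw_t]=c$ and $\mathbb EX_t^2=s$. The marginals are thus constant, whereas for $t>0$
$$\mathbb EY_t^2=r(t)-2c+s>\frac1{4s}.$$
The stationary Ornstein–Uhlenbeck process with drift $-x/(2s)$ has the same marginals, and its mean squared drift is $1/(4s)$. Hence this extremal is optimal on no interval $[0,T]$ with $0<T<T_s$. Its lifetime $T_s$ tends to infinity as $s\to\frac12$.
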